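\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\PoS}{PoS}

\title{Optimal Networks and the Price of Stability\\
in Large Adversary Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the Adversary Network Creation Game of Chauhan, Lenzner, Melnichenko and M\"unn, each of $n$ agents pays $\alpha$ per edge plus its expected distance to everybody else after one random edge has failed. The socially optimal networks were known only for $\alpha<2$ and for extremely large $\alpha$, and were conjectured in between. We determine them for all sufficiently large $n$. As $\alpha$ grows from $1$, the optimum is the clique, then $K_{1,1,n-2}$, then $K_{2,n-2}$, then a fan, and then a sequence of balanced flowers ending in the cycle. This proves the flower part of the conjecture and refutes its double star part. The main step is an exact extremal theorem: for large $n$ and every $n\le m\le 3(n-1)/2$, the balanced flower is the unique network with $n$ nodes and $m$ edges that minimizes the expected sum of distances. As a consequence, for large $n$ the Price of Stability is $1+O(1/n)$ for all $\alpha\ge2$. It is exactly $1$ for $\alpha\ge4$, except possibly when $n$ is even and $n-O(1)\le\alpha\le 2n+O(1)$.
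\end{abstract}

\section{Introduction}
A communication network should be cheap, its routes should be short, and it should survive the loss of a link. Networks like the Internet have to meet these conflicting goals without a planner. To judge how well selfish agents manage this, we need to know what the best network is and whether the agents would keep it.

Without failures both questions are easy. Unless edges are very cheap, the star has both the fewest edges and short distances, and no agent wants to change it. With failures no such network exists. The cheapest robust network is the cycle, whose distances are huge, and every further edge can be used in many ways. We solve this design problem exactly for large networks under one random edge failure. We then show that its solution is, with small exceptions, an equilibrium.

\subsection{Related Work}
In the centrality models of Jackson and Wolinsky~\cite{JW} and Fabrikant et al.~\cite{Fab}, a clique, a star or the empty network is always optimal. Research on the latter model has concentrated on the Price of Anarchy, which was recently shown to be non-constant~\cite{ABGL}. Failures were studied in reachability models, which ignore distances~\cite{Kli,Goy,DLW}, and in a model with two types of agents and backup paths~\cite{MMO}. For independent node failures in the model of~\cite{JW}, Lombardi et al.~\cite{LCL} show that optima strictly between the star and the clique appear, and describe them in part.

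Our model is due to Chauhan et al.~\cite{CLMM}. They show that cliques, possibly with doubled edges, are optimal until $\alpha$ is almost $2$. Guided by simulations, they conjecture that the optimum then becomes a double star, then a fan of triangles, then a collection of ever fewer and longer cycles through one node, and finally, for $\alpha\in\Omega(n^3)$, a single cycle. For $\alpha\ge1$ they bound the Price of Stability by $2$. We know of no later progress on either question.

In graph theory, the cycle is known to \emph{maximize} the sum of distances among $2$-edge-connected graphs~\cite{Ple}. The closest minimization result is due to Baptista, Kennedy and Mugnolo~\cite{BKM}: among metric graphs with given length and a given number of segments between vertices, the equilateral flower has the least mean distance. We use their idea of identifying vertices in Lemma~\ref{lem:phi}. An edge budget, however, fixes the number $r$ of independent cycles. This allows up to $3r-3$ segments, and identification loses a factor of up to three. Indeed, without failures the flower is not optimal for $r=2$ (see Lemma~\ref{lem:cap}).

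\subsection{Model and Notation}
In the Adversary Network Creation Game (Adv-NCG), each agent $u$ chooses a multi-set $S_u$ of other agents and buys an undirected edge to each. This yields a multi-graph $G=(V,E)$ with $n$ nodes and $m$ edges. Agent $u$ pays
\[
\alpha|S_u|+\frac1m\sum_{f\in E}\sum_{v\in V}d_{G-f}(u,v).
\]
Costs are finite only if $G$ is $2$-edge-connected, and \emph{network} will always mean such a multi-graph. The social cost is
\[
\alpha m+D(G),\qquad D(G)=\frac1m\sum_{f\in E}\sum_{u,v\in V}d_{G-f}(u,v),
\]
where pairs of nodes are ordered. An \emph{optimum} minimizes the social cost. In a \emph{Nash Equilibrium} (NE) no agent can lower its cost by changing $S_u$. The Price of Stability $\PoS(n,\alpha)$ is the least social cost of an NE divided by that of an optimum.

The \emph{rank} of $G$ is $r=m-n+1$. A \emph{flower} consists of cycles, its \emph{petals}, which share one node and are otherwise disjoint. The \emph{balanced flower} $F_{n,r}$ has $n$ nodes and $r$ petals whose lengths differ by at most one. For odd $n$ the \emph{fan} $F_n$ is $F_{n,(n-1)/2}$. For even $n$ it consists of a hub joined to all nodes of $(n-4)/2$ disjoint edges and of one further path on three nodes. In both cases it has $m_0=\lceil 3(n-1)/2\rceil$ edges. We write $x_+=\max(x,0)$, and $B(v,t)$ is the ball of radius $t$ around $v$.

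\subsection{Our Contribution}
All main results hold for $n\ge n_0$. The constant $n_0$ does not depend on $\alpha$ or $m$, and we do not compute it.

We show that the balanced flower is the unique best use of any budget of at most $3(n-1)/2$ edges (Theorem~\ref{thm:flower}). From this and an analysis of denser networks we obtain the sequence of optima (Theorem~\ref{thm:opt}). The conjecture of~\cite{CLMM} is right from the fan onwards. The double star is never optimal, and two other networks take its place. Finally, we lower the bound on the Price of Stability from $2$ to $1+O(1/n)$ for all $\alpha\ge2$, and to exactly $1$ outside two explicit ranges (Theorem~\ref{thm:pos}).

\section{Optimal Networks for a Given Edge Budget}
\begin{theorem}\label{thm:flower}
Let $n\ge n_0$ and $1\le r\le(n-1)/2$. Then $F_{n,r}$ is the unique minimizer of $D$ among all networks with $n$ nodes and $n-1+r$ edges.
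\end{theorem}

Some bound on $n$ is needed, since $D(K_{2,3})=32<98/3=D(F_{5,2})$. For $r=1$ the cycle is the only network, so let $r\ge2$. The theorem follows from Lemmas~\ref{lem:large} and~\ref{lem:small}, which treat large and bounded rank.

\subsection{Threads and Chains}
A \emph{branch node} has degree at least $3$. The \emph{branch list} $w_1,\dots,w_k$ contains each node $w$ exactly $\deg(w)-2$ times, so $k=2r-2$. The branch nodes divide the network into \emph{threads}, which are paths or cycles whose inner nodes have degree $2$. Let $L_e$ be the length of thread $e$, and let $\dep(v)$ be the distance from $v$ to the nearest branch node. The depths on a thread of length $L$ sum to $q(L)=\lfloor L^2/4\rfloor$. Put
\[
\varphi(L)=(2n-L)\Big[\Big(1-\frac Lm\Big)q(L)+\frac Lm\cdot\frac{L^2-1}3\Big].
\]

\begin{lemma}\label{lem:phi}
We have $D(G)\ge\sum_e\varphi(L_e)$, with equality for flowers. Moreover,
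\begin{equation}\label{eq:second}
\varphi(L+1)-2\varphi(L)+\varphi(L-1)=
\begin{cases}
\frac Lm\big(2n-m-\frac32L\big)&\text{for even }L,\\
2n-2L-\frac{L^2-1}{2m}&\text{for odd }L.
\end{cases}
\end{equation}
In particular, $\varphi$ is strictly convex for $L<\frac23(2n-m)$.
\end{lemma}
\begin{proof}
Identify all branch nodes to one hub, which keeps their multiplicity. No distance grows, whichever edge fails. Each distance in the resulting flower is the sum, over the petals, of the distance between the projections of the two nodes to that petal.

A petal of length $L$ has one node at each position and $n-L$ further nodes at the hub. The distances from one position to all positions sum to $q(L)$ if the petal is intact, and on average to $(L^2-1)/3$ if one of its edges fails. So the petal contributes $\varphi(L)$. Expanding gives~\eqref{eq:second}.
\end{proof}

We also use \emph{metric graphs}. Their threads are real intervals, and the size of a set is its length. Given a source, a \emph{chain} is a path along which the distance from the source grows at unit rate. Chains may have length zero.

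\begin{lemma}\label{lem:chain}
Consider a connected graph or metric graph of rank $r\ge2$ and minimum degree at least $2$, with a source $v$.
\begin{itemize}
\item[(a)] It is covered by $2r$ chains, two starting at $v$ and one at each $w_j$. Hence $|B(v,t)|\le 2t+\sum_j(t-d(v,w_j))_+$, with an additional $+1$ when counting nodes.
\item[(b)] The part outside any given cycle through $v$ is covered by $k$ chains, one starting at each $w_j$.
\item[(c)] At most $2r+2$ points have any given positive distance from a pair of sources.
\end{itemize}
In the metric case, the chains in (a) and (b) form partitions up to finitely many points.
\end{lemma}
\begin{proof}
Take a shortest-path tree from $v$. In the metric case, treat $v$ as a node and cut each of the $r$ non-tree threads at its farthest point, which creates two leaves of equal depth. At every node other than $v$, let one outgoing branch continue the incoming chain and start new chains in the others. A node $w$ starts at most $\deg(w)-2$ chains, and $v$ starts two more. For (b), note that a node $w$ on the cycle has at most $\deg(w)-2$ branches leaving the cycle, and start a chain in each. For (c), use a shortest-path forest, in which each source starts two extra chains.
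\end{proof}

\subsection{Large Rank}
Additional branch nodes create additional threads and thereby reduce the depths. We show that the detours between the branch nodes cost more than this saves.

\begin{lemma}\label{lem:large}
There is an $r_0$ such that $F_{n,r}$ is the unique minimizer whenever $r_0\le r\le(n-1)/2$.
\end{lemma}
\begin{proof}
All implied constants are absolute. Let $\lambda=\lfloor\frac{n-1}{2r}\rfloor+1\ge2$. The petals of $F=F_{n,r}$ have lengths in $[2\lambda-1,2\lambda+1]$, where $q(L)=\lambda L-\lambda^2$. So the depths in $F$ sum to
\[
\sigma=\lambda m-r\lambda^2=\lambda n-k\tbinom\lambda2-\lambda^2 .
\]
Let $G$ be a minimizer and let $M$ be the maximum of $\lambda$ and all $L_e$. Since $nq(L_e)\le D(G)\le D(F)=O(n^3/r)$, we have $M=O(n/\sqrt r)$. If $G$ is a flower, then strict convexity of $\varphi$ gives $G=F$. So assume that $G$ has at least two branch nodes.

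Write $\hat d=\min(d,\lambda)$ and let $h$ be a branch node minimizing $\sum_v\hat d(v,h)$. Put $c_j=\hat d(h,w_j)$ and $U=\sum_jc_j\ge1$. For a thread $e$ with ends $a,b$ let $u_e=\hat d(h,a)+\hat d(h,b)$. Branch nodes satisfy $\deg\le3(\deg-2)$, so $\sum_eu_e\le3U$.

Let $d^*(u,v)=\dep(u)+\dep(v)$ if $u$ and $v$ are inner nodes of the same thread, and let $d^*(u,v)=d(u,v)$ otherwise. The total detour
\[
\Gamma=\sum_{u,v}\big(d^*(u,v)-\dep(u)-\dep(v)\big)
\]
has non-negative terms. Unless the failure hits a thread with $u$ or $v$ as an inner node, the identification in Lemma~\ref{lem:phi} shortens their distance by at least their term. With $\eta=1/200$ and $r_0$ large, we therefore have
\begin{equation}\label{eq:gain}
D(G)\ge\sum_e\varphi(L_e)+(1-2M/m)\Gamma\ge\sum_e\varphi(L_e)+(1-\eta)\Gamma .
\end{equation}

\emph{Step 1: one source.} Fix $v$. If $v$ is an inner node of $e$, let $\ell_e$ be the length of a shortest path between the ends of $e$ that avoids $e$, and put $\varepsilon_v=\min(\ell_e,4\lambda)$. For branch nodes put $\varepsilon_v=0$. For integers $0\le t<2\lambda$,
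\begin{equation}\label{eq:count}
|\{u:d^*(u,v)\le t\}|\le\sum_j(t-\hat d(v,w_j))_++\big(2(t-\dep v)+1\big)_++\varepsilon_v .
\end{equation}
The bound with $\ell_e$ is Lemma~\ref{lem:chain}(b) for the cycle formed by $e$ and this path. The other cases follow from Lemma~\ref{lem:chain}(a).

Let $z_v=\hat d(v,h)$ and $Y_j(v)=\hat d(v,w_j)-z_v$, and define
\[
\psi(y)=\tbinom\lambda2-\tbinom{\lambda-y}2=(\lambda-\tfrac12)y-\tfrac12y^2 .
\]
Subtracting~\eqref{eq:count} from $n$ and summing over $0\le t<\lambda+z_v$ yields
\begin{equation}\label{eq:one}
\sum_ud^*(u,v)\ge\sigma+nz_v+\sum_j\psi(Y_j(v))-3\lambda(z_v-\dep v)_+-2\lambda\varepsilon_v .
\end{equation}
On a thread $e$ we have $z_v-\dep v\le u_e$ and $L_e\min(\ell_e,4\lambda)\le4M\min(L_e,\ell_e,\lambda)\le4Mu_e$. So the last two terms sum to $O(\lambda MU)$ over all $v$.

\emph{Step 2: all sources.} Lemma~\ref{lem:chain}(a) with source $h$ gives $\sum_vz_v\ge\sigma+\sum_j\psi(c_j)$. By the choice of $h$ we have $\sum_vY_j(v)\ge0$, so $\sum_v\psi(Y_j(v))\ge-\frac12\sum_vY_j(v)^2$.

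If $v$ has distance $t$ from $\{h,w_j\}$, then $|Y_j(v)|\le\min(c_j,(\lambda-t)_+)$. Moreover,
\[
\psi(c_j)=\sum_{i=1}^{\lambda-1}\min(c_j,i)\ge\tfrac12c_j(\lambda-1)\ge\tfrac14c_j\lambda .
\]
For $r\ge10$, Lemma~\ref{lem:chain}(c) and $2r(\lambda-1)\le n$ now imply
\[
\sum_vY_j(v)^2\le2c_j^2+(2r+2)\sum_{i=1}^{\lambda-1}\min(c_j,i)^2\le(2r+10)(\lambda-1)\psi(c_j)\le\tfrac32n\psi(c_j).
\]
Summing~\eqref{eq:one} over $v$, we obtain for large $r_0$
\begin{equation}\label{eq:main}
2n\sum_eq(L_e)+\Gamma\ge2n\sigma+\frac n4\sum_j\psi(c_j)-O(\lambda MU)\ge2n\sigma+\frac{n\lambda U}{20}.
\end{equation}

\emph{Step 3: the remaining terms.} Let $\rho=\varphi-2n(1-\eta)q$. For large $r_0$ this function is non-negative on $[0,3M]$, and it is convex there by~\eqref{eq:second}. Let $L_0=\lfloor m/r\rfloor\le2\lambda$ and $\beta=\rho(L_0+1)-\rho(L_0)$. Then $\beta=2\eta n\lambda+O(\lambda^2)$ lies in $[0,3\eta n\lambda]$.

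Take a shortest-path tree from $h$ on the branch nodes. For the $r$ threads outside it use $\rho(L)\ge\rho(L_0)+\beta(L-L_0)$, which is tight for the petals of $F$. For the tree threads use $\rho(L)\ge\beta(L-L_0)_+$. A tree thread with lower end $a$ satisfies $\min(L_e,L_0)\le2\hat d(h,a)$. Writing $\rho(F)$ for the sum of $\rho$ over the petals of $F$, we get
\[
\sum_e\rho(L_e)\ge\rho(F)-\beta\sum_{e\text{ in the tree}}\min(L_e,L_0)\ge\rho(F)-6\eta n\lambda U .
\]
Since $D(F)=\rho(F)+2n(1-\eta)\sigma$, combining this with~\eqref{eq:gain} and~\eqref{eq:main} gives
\[
D(G)-D(F)\ge\Big(\frac{1-\eta}{20}-6\eta\Big)n\lambda U>0,
\]
a contradiction.
\end{proof}

\subsection{Bounded Rank}
For bounded rank the failure affects the leading term of $D$, and we pass to metric graphs. For a metric graph $G$ of total length $|G|$ put
\[
\delta_G(v)=\int_Gd(u,v)\,du,\qquad W(G)=\int_G\delta_G(v)\,dv,\qquad\widetilde D(G)=\frac1{|G|}\int_GW(G-x)\,dx,
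\]
where $G-x$ is $G$ cut at the point $x$. Let $\Delta(G)$ be the largest distance between two branch nodes. The flower with $r$ petals of length $2$ has $\widetilde D=D_r:=\frac23(3r+1)(2r-1)$. We prove the following inequality in the Appendix.

\begin{theorem}\label{thm:metric}
For every $r\ge2$ there is a $\gamma_r>0$ such that every connected bridgeless metric graph $G$ of rank $r$ and length $2r$ satisfies $\widetilde D(G)\ge D_r+\gamma_r\Delta(G)$.
\end{theorem}

\begin{lemma}\label{lem:small}
For fixed $r\ge2$ and all large $n$, the unique minimizer is $F_{n,r}$.
\end{lemma}
\begin{proof}
Implied constants depend on $r$. View a network as a metric graph with unit edges, and cut it at the midpoint $x$ of an edge. For a function $g=d_{G-x}(v,\cdot)$, the trapezoidal rule is exact on all but $O(1)$ edges and has error $O(1)$ on those. Hence $\sum_{u\in V}g(u)=\int g-\frac12\sum_jg(w_j)+O(1)$.

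Apply this in both variables and average over the midpoints $x$. Along a thread, $W(G-x)$ and $\delta_{G-x}(w_j)$ are polynomials in $x$ with second derivative $O(n)$, so averaging over all $x$ instead changes the result by $O(n)$. With $\bar\delta_G(w)$ denoting the mean of $\delta_{G-x}(w)$, we get
\begin{equation}\label{eq:disc}
D(G)=\widetilde D(G)-\sum_j\bar\delta_G(w_j)+O(n).
\end{equation}

On flowers of length $m$, the quantity $\widetilde D$ is a symmetric function of the petal lengths with second derivatives $O(n)$. So $F=F_{n,r}$ has $\widetilde D(F)=D_r(m/2r)^3+O(n)$. After scaling, Theorem~\ref{thm:metric} gives
\begin{equation}\label{eq:stab}
\widetilde D(G)-\widetilde D(F)\ge\gamma_r(m/2r)^2\Delta(G)-O(n).
\end{equation}

Let $G$ be a minimizer. The sum in~\eqref{eq:disc} is $O(n^2)$, so $\Delta(G)=O(1)$. Thus the branch nodes are spanned by a tree of threads of total length $O(1)$. We have $\varphi(L)=n^3f(L/n)+O(n^2)$ with $f(x)=x^2(6-x-x^2)/12$. For $0<t\le\mu\le\frac12$,
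\[
f(\mu+t)+f(\mu-t)-2f(\mu)=t^2\big(1-\tfrac\mu2-\mu^2-\tfrac{t^2}6\big)>0 .
\]
So equal arguments uniquely minimize $\sum_{i=1}^rf(x_i)$ on the unit simplex. By Lemma~\ref{lem:phi}, the $r$ threads outside the tree therefore have length $m/r+o(n)$.

Unless $x$ lies in the tree, which has probability $O(1/n)$, contracting the tree changes distances in $G-x$ by $O(1)$. Hence each $\bar\delta_G(w_j)$ is within $o(n^2)$ of the value at the hub of $F$. Now~\eqref{eq:disc} and~\eqref{eq:stab} give $\Delta(G)=o(1)$. As $\Delta(G)$ is an integer, $G$ is a flower. Its petals have length at most $n/2+o(n)$, where $\varphi$ is strictly convex, so $G=F$.
\end{proof}

\section{Optimal Networks for a Given Edge Price}
We now turn to denser networks. Let $x$ be $m$ minus the number of adjacent unordered pairs. Let $s\ge m-2x$ be the number of edges without a parallel copy, and put
\[
Z'=\frac1m\sum_{f}\sum_{u,v}(d_{G-f}(u,v)-2)_+,\qquad Z(G)=2x+\frac{2s}m+Z'.
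\]
Comparing each distance with $2$ shows that the social cost equals
\begin{equation}\label{eq:Z}
2n(n-1)+(\alpha-2)m+Z(G),\qquad\text{where}\quad Z(G)\ge2+(2-\tfrac4m)x+Z'.
\end{equation}
The network $K_{1,1,n-2}$ has $(m,Z)=(2n-3,2)$, the network $K_{2,n-2}$ has $(2n-4,4)$, and the fan has $(m_0,\frac43n+O(1))$. Let
\[
\mu=\frac{Z(F_n)-4}{2n-4-m_0}=\frac83+O(1/n),
\]
so that $Z+\mu m$ takes the same value $\Lambda$ on $K_{2,n-2}$ and on $F_n$.

\begin{lemma}\label{lem:dense}
Let $n$ be large. The only networks with $m_0\le m\le2n-4$ and $Z+\mu m\le\Lambda$ are $F_n$ and $K_{2,n-2}$. The only network with $m=2n-3$ and $Z=2$ is $K_{1,1,n-2}$.
\end{lemma}
\begin{proof}
Take a sequence of counterexamples with $n\to\infty$ along which $m/n$ converges. All of them satisfy $Z+\mu m\le\Lambda+1$, so $Z=O(n)$.

Call a node \emph{heavy} if its degree is at least $\sqrt n$, and \emph{light} otherwise. There are $O(\sqrt n)$ heavy nodes. Only $O(n^{3/2})$ pairs are adjacent or have a light common neighbor, and only $O(n)$ pairs have distance more than $2$. So all but $o(n)$ nodes are light and lie in only $o(n)$ of these pairs. We call them \emph{typical}. The heavy neighbors of a typical node together have $n-o(n)$ neighbors.

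\emph{Case 1: $\lim m/n<2$.} Some typical node has exactly one heavy neighbor $h$. Thus the set $T$ of other nodes not adjacent to $h$ has size $o(n)$. Let $N=n-1$ and let $n_1\ge n_2\ge\dots$ be the component sizes of $G-h$. Since $m\ge N-|T|+n_1-1$, the ratio $b=n_1/N$ is bounded away from $1$.

A component with $t_i$ nodes in $T$ is incident to at least $2n_i-1-t_i$ edges, and to at least $2$ edges if $n_i=1$. Hence
\[
y:=m-\tfrac32N+|T|\ge\tfrac12\sum_i|n_i-2|,\qquad\sum_in_i^2\le2N+2yn_1 .
\]
For $u,v$ in different components, $d(u,v)-2=(d(u,h)-1)+(d(v,h)-1)$ after any failure. The expectation of $d(u,h)-1$ is at least $1$ on $T$. It is at least $1/m$ for all other $u\ne h$, except for at most $x$ nodes with parallel edges to $h$. Using $2N/m\le\frac43$ and~\eqref{eq:Z}, we get
\[
Z\ge2+\frac2m\Big(N^2-\sum_in_i^2\Big)+\frac x2+\Omega(n)|T|.
\]
Replacing the denominator $m$ by $\frac32N+y\ge m$ and rearranging gives
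\[
Z+\mu m\ge2+\tfrac43(N-2)+\tfrac32\mu N+y\bigg[\mu-\frac{\frac43(N-2)+4n_1}{\frac32N+y}\bigg]+\frac x2+\Omega(n)|T| .
\]
The fan attains equality, with $x=|T|=0$, $n_1\le3$ and $y=y_0\in\{0,\frac12\}$.

Since $y\ge n_1/2-1$, the bracket is at least $\frac{16(1-b)}{3(3+b)}-o(1)=\Omega(1)$. It follows that $T=\emptyset$, $y=O(1)$ and $n_1=O(1)$. In particular $m\le2n-4$, so $Z+\mu m\le\Lambda$. The bracket is now $\frac{16}9+o(1)$, as it is for the fan, and $y-y_0=m-m_0$ is a non-negative integer. This forces $y=y_0$ and $x=0$. A component of size one would need parallel edges, so $G=F_n$.

\emph{Case 2: $\lim m/n=2$.} Now $Z=o(n)$. By~\eqref{eq:Z}, all but $o(n)$ typical nodes have no parallel edges and stay within distance $2$ of $n-o(n)$ nodes after the loss of any incident edge. Each of these has at least two heavy neighbors. As $m\le2n$, one of them has exactly two, say $h$ and $h'$. Deleting its edge to either one shows that the other has $n-o(n)$ neighbors. Only $o(n)$ edges remain, so the set $X$ of common neighbors of degree $2$ has size $n-o(n)$.

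Every node other than $h,h'$ is adjacent to $h$ or $h'$, since otherwise $Z\ge2|X|$. Let $t$ be the number of these nodes with exactly one edge to $\{h,h'\}$. Let $a=1$ if $h$ and $h'$ are adjacent, and $a=0$ otherwise. All degrees are at least $2$, so $m\ge2n-4-t/2+a$.

Suppose that $w$ is counted by $t$ and is adjacent to $h$, and let $v\in X$. The loss of $wh$ or of $vh$ makes $d(v,w)\ge3$. If $a=0$, then the loss of either edge at $v$ puts its ends at distance at least $3$. Since $4|X|/m=2-o(1)$, we obtain
\[
Z\ge2+(2-o(1))(x+t+1-a),\qquad Z+\mu m\ge\Lambda-o(1)+(\tfrac23-o(1))(x+t+a).
\]
If $m\le2n-4$, then $x=t=a=0$ and $G=K_{2,n-2}$. If $(m,Z)=(2n-3,2)$, then $x=t=0$, $a=1$ and $G=K_{1,1,n-2}$. In neither case is $G$ a counterexample.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $n\ge n_0$ and $\alpha^*=2+\mu=\frac{14}3+O(1/n)$. The unique optimum is
\[
\begin{array}{llll}
K_n&\text{for }1\le\alpha<2,\qquad&K_{1,1,n-2}&\text{for }2<\alpha<4,\\
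K_{2,n-2}&\text{for }4<\alpha<\alpha^*,\qquad&F_n&\text{for }\alpha^*<\alpha\le n/4 .
\end{array}
\]
For every $\alpha>\alpha^*$, the optima are exactly the cheapest networks among $F_n$ and the balanced flowers $F_{n,r}$ with $1\le r\le(n-1)/2$.
\end{theorem}
\begin{proof}
By~\eqref{eq:Z} we must minimize $(\alpha-2)m+Z$. This is at least $(\alpha-2)(m-x)+2+(\alpha-\frac4m)x$, which settles $1\le\alpha<2$.

Let $\alpha>2$. By Lemma~\ref{lem:dense} and $Z\ge2$, the network $K_{1,1,n-2}$ beats every other network with $m\ge2n-3$. For $m_0\le m\le2n-4$, any network other than $F_n$ and $K_{2,n-2}$ lies strictly above the segment joining these two in the $(m,Z)$-plane, so one of them beats it. Among the three remaining networks, the cheapest changes at $\alpha=4$ and at $\alpha=\alpha^*$.

If $m=m_0-j$ with $j\ge1$, then an optimum is a balanced flower by Theorem~\ref{thm:flower}. It has $n-1-2r\ge j$ nodes of depth at least $2$, and each has at most five nodes within distance $2$. Hence $Z\ge\max(2,j)(n-5)$, and $F_n$ is cheaper for $\alpha\le n/4$.
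\end{proof}

At $\alpha\in\{2,4,\alpha^*\}$ both neighboring networks are optimal, by continuity. The double star, that is, the star with all edges doubled, has $m=Z=2n-2$. It costs $\alpha+2n-6$ more than $K_{1,1,n-2}$ and is therefore never optimal. Lemma~\ref{lem:phi} gives the exact cost of each flower, and we can read off how the petals grow.

\begin{corollary}
If $\alpha/n\to\infty$ and $\alpha/n^3\to0$, then the petals of an optimum have length $(1+o(1))\sqrt{2\alpha/n}$. The cycle is optimal exactly from a threshold $(\frac{11}{96}+o(1))n^3$ onwards.
\end{corollary}
\begin{proof}
For $r=o(n)$, Lemma~\ref{lem:phi} gives $D(F_{n,r})=(1+o(1))n^3\big(\frac1{2r}-\frac1{12r^2}-\frac1{12r^3}\big)$. In the first range, $\alpha r+D(F_{n,r})$ is thus minimized at $r=(1+o(1))\sqrt{n^3/2\alpha}$. Compared with the cycle, the saving per additional edge is $(\frac{11}{96}+o(1))n^3$ for $r=2$ and $(\frac{29}{324}+o(1))n^3$ for $r=3$. For $r\ge4$ it is at most $(\frac19+o(1))n^3$.
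\end{proof}

\section{Analysis of Networks in Nash Equilibrium}
The need for robustness helps to stabilize the optimum. Call an edge $uv$ of a simple network \emph{locked} if $u$ owns it and $v$ has degree $2$. Every deviation of $u$ with finite cost must keep this edge, since otherwise $v$ is left with degree $1$. That gadgets can prevent swaps and deletions was already remarked in~\cite{CLMM}. Here the optima provide them.

\begin{lemma}\label{lem:add}
In an optimum, no agent gains by keeping its edges and buying more.
\end{lemma}
\begin{proof}
Adding an edge raises no expected distance. If an old edge fails, the new one can only help. If the new edge fails, we see the old network intact, which is at least as good as its average after a failure. So a profitable purchase would lower the social cost.
\end{proof}

\begin{theorem}\label{thm:pos}
There is a constant $C$ such that for $n\ge n_0$ and all $\alpha\ge2$ we have $\PoS(n,\alpha)\le1+C/n$. If $\alpha\ge4$, and if $n$ is odd or $\alpha\notin[n-C,2n+C]$, then $\PoS(n,\alpha)=1$.
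\end{theorem}
\begin{proof}
In $K_{2,n-2}$ and in $F_{n,r}$ every edge has an end of degree $2$, so the owners can be chosen to lock all edges. If such a network is optimal, it is then an NE by Lemma~\ref{lem:add}. By Theorem~\ref{thm:opt}, two cases remain. Note that every social cost is $\Omega(n^2)$.

First let $2\le\alpha<4$. In $K_{2,n-2}$ agent $u$ has expected distance cost at most $2(n-1)-\deg(u)+1$. So $j\ge1$ additional edges save at most $j+1\le\alpha j$. With all edges locked this network is an NE, and its cost exceeds the optimum by at most $2$.

Now let $\alpha\ge4$, let $n$ be even and let $F_n$ be optimal. Let $h$ be its hub and $v$ the middle node of its three-node path. Give the edge $vh$ to $v$ and lock all other edges. Deleting $vh$ yields $F'=F_{n,n/2-1}$. This raises the expected distance cost of $v$ from $2n+O(1)$ by some $\alpha_1=n+O(1)$, and it raises $D$ by $2n+O(1)$. In particular, $\alpha\le2n+O(1)$.

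Suppose that $v$ drops $vh$ and buys $j\ge1$ edges to nodes other than $h$. Then it has at most $2+j$ neighbors and at most $1+j$ nodes at distance $2$. Its distance cost is at least $3n-8-3j$, so its total cost grows by at least $n-O(1)+(\alpha-3)(j-1)>0$. Together with Lemma~\ref{lem:add}, this shows that one of the strategies of $v$ in $F_n$ and in $F'$ is a best response.

If $\alpha\le\alpha_1$, it follows that $F_n$ is an NE. If $\alpha>\alpha_1$, then $v$ plays a best response in $F'$. Every other agent $u$ has expected distance cost $2(n-1)-\deg(u)+O(1)$ in $F'$, and saves only $j+O(1)<\alpha j$ by buying $j\ge1$ edges. So $F'$ is an NE, and its cost exceeds the optimum by $O(n)$.
\end{proof}

\begin{remark}
The threshold $4$ is sharp. In $K_{1,1,n-2}$, deleting the edge between the two hubs raises its owner's distance cost by less than $3/2$. Hence $\PoS(n,\alpha)>1$ for $2<\alpha<4$ and $n\ge n_0$.
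\end{remark}

\section{Conclusion}
For large $n$ and $\alpha>2$, the best protection against one random edge failure is a second hub while edges are cheap, and a single hub with cycles of nearly equal length afterwards. Selfish agents can sustain these networks exactly or at a vanishing relative loss. The optima for small $n$ remain open, as do the optima under several simultaneous failures or under node failures.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:metric}}
Let $e$ be a thread of length $p$ with ends $a,b$, and let $H$ be $G$ without the interior of $e$. Since $G$ is bridgeless, $H$ is connected and has minimum degree at least $2$. It has rank $s=r-1$ and length $2sR$, where $y=2-p$ and $R=1+\frac y{2s}$. The branch list of $G$ is that of $H$ together with $a$ and $b$.

Cut $e$ at a uniformly random point $x$. For $u\in H$, the expected integral of $d_{G-x}(u,\cdot)$ over $e$ is $\frac p2(d_H(u,a)+d_H(u,b))+\frac{p^2}3$. The expected integral of $d_{G-x}$ over $e\times e$ is $\frac{p^3}3+\frac{p^2}3d_H(a,b)$. Hence
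\begin{equation}\label{eq:cut}
\mathbb E_{x\in e}W(G-x)=W(H)+p\big(\delta_H(a)+\delta_H(b)\big)+\tfrac43sRp^2+\tfrac13p^3+\tfrac13p^2d_H(a,b).
\end{equation}
An equilateral flower $H$ with hub $a=b$ has $W(H)=2s(2s-1)R^3$ and $\delta_H(a)=sR^2$. With these values, the right-hand side of~\eqref{eq:cut} equals $D_r+P(y)$, where
\[
P(y)=\frac{4s+1}3(y^2-y)-\frac{y^2}{2s}+\Big(\frac13-\frac1{4s^2}\Big)y^3 .
\]

We first treat $r=2$. For $r\ge3$ we then distinguish $\Delta\le c$ and $\Delta\ge c$, where
\[
c=\tfrac25\ \text{ for }r=3,\qquad c=\tfrac23\ \text{ for }r\ge4 .
\]

\subsection{Rank Two}
Here $G$ consists of three parallel threads of lengths $\mu+t\ge\mu-t\ge\Delta$, where $\mu=2-\Delta/2$ and $0\le\Delta\le\frac43$. The case $\Delta=0$ is the flower. Each $H$ is a cycle, so~\eqref{eq:cut} equals $D_2+P(y)+\frac13p^2d_H(a,b)$. Weighting the threads by their lengths gives
\[
4(\widetilde D-D_2)=\Delta\big(4-6\Delta+\tfrac{37}{12}\Delta^2-\tfrac{11}{32}\Delta^3\big)+t^2\big(10\mu-8-\mu^2-\tfrac{t^2}6+2\mu\Delta\big)-\tfrac13\Delta^3t .
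\]
The first bracket is at least $4-6\Delta+\frac{21}8\Delta^2\ge\frac47$. The second is at least $2$, since $\frac43\le\mu\le2$ and $t\le2$. So the right-hand side is at least $\frac47\Delta-\Delta^6/72\ge\Delta/2$.

\subsection{Close Branch Nodes}
Let $r\ge3$ and $\Delta\le c$. Put $d_{ij}=d(w_i,w_j)$ and $U_w=\sum_jd(w,w_j)$.

\emph{The effect of the failure.} In the intact graph, route each point of $e$ to $u\in H$ through its nearer end, and route pairs in $e$ that are more than $p/2$ apart through $H$. Comparing with the two integrals before~\eqref{eq:cut}, we see that a failure in $e$ adds on average at least $p^2/12$ to the first and $p^3/12$ to the second. Therefore
\[
\widetilde D-W(G)\ge\sum_e\chi(p_e),\qquad\chi(p)=\frac{p^3}6-\frac{p^4}{24r}.
\]
The function $\chi$ is non-negative and convex on $[0,2r]$. A shortest-path tree on the branch nodes with root $w_i$ has length at most $U_{w_i}$. Apply the tangent of $\chi$ at $2$ to the other $r$ threads and average over $i$. This gives
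\begin{equation}\label{eq:fail}
\widetilde D-W(G)\ge r\chi(2)-\Big(2-\frac4{3r}\Big)\frac2k\sum_{i<j}d_{ij}.
\end{equation}

\emph{An arbitrary source.} Let $v$ be an inner point of a thread, and let a shortest cycle through $v$ have length $2(1+\xi_v)$. Distances from $v$ to points of this cycle are attained along it. Indeed, a shortcut together with the arc leaving $v$ in the other direction would contain a shorter cycle through $v$.

Let $t_j=d(v,w_j)$ and let $z$ be the mean of the $t_j$. The chains of Lemma~\ref{lem:chain}(b) have lengths $\ell_j$ with sum $k-2\xi_v$. Using $\ell t+\ell^2/2\ge(1+z)\ell-(1+z-t)^2/2$, we obtain
\begin{align}
\delta(v)&=(1+\xi_v)^2+\sum_j\big(\ell_jt_j+\tfrac12\ell_j^2\big)\notag\\
&\ge r+\frac1k\sum_j\big(kt_j-2\xi_vt_j+\xi_v^2\big)-\frac1{2k}\sum_{i<j}(t_i-t_j)^2 .\label{eq:source}
\end{align}
We have $|t_i-t_j|\le d_{ij}$ everywhere, and $t_i-t_j$ runs linearly from $-d_{ij}$ to $d_{ij}$ on a shortest path from $w_i$ to $w_j$. So
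\begin{equation}\label{eq:var}
\int(t_i-t_j)^2\,dv\le2rd_{ij}^2-\tfrac23d_{ij}^3 .
\end{equation}

\emph{A branch node as source.} Form the $2r$ chains from a branch node $w$ by always continuing towards a deepest leaf. Let chain $i$ run from depth $a_i\le c$ to depth $1+y_i$. Then $\sum y_i=\sum a_i=U_w$ and
\[
\delta(w)=r+U_w+\tfrac12\sum_i(y_i^2-a_i^2).
\]
A point $v$ of chain $i$ is not on a bridge. So some leaf below $v$ is glued in $G$ to a leaf that is not below $v$. The tree paths to these two leaves contain a cycle through $v$, which shows $\xi_v\le y_i$. At depth $t$ we thus have $2\xi_vt-\xi_v^2\le t^2-(t-y_i)_+^2$. Dropping the index, the integral of this bound over the chain is
\[
y+y^2+\tfrac13\big(y^3-a^3+(a-y)_+^3\big)\le y+(r-1)y^2+\frac{a^4}{4(r-2-a)}.
\]
For $y\ge0$ this holds because distances in $G$ are at most $r$, so that $y\le r\le3(r-2)$. For $y<0$ the left-hand side is $y+y^2-a^2y+ay^2$, and we complete the square. Since $k/2=r-1$, the terms $y_i^2$ cancel, and
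\begin{equation}\label{eq:root}
k\delta(w)-\int\big(2\xi_vd(v,w)-\xi_v^2\big)dv\ge kr+\sum_i\Big[(k-1)a_i-\frac k2a_i^2-\frac{a_i^4}{4(r-2-a_i)}\Big].
\end{equation}

Now integrate~\eqref{eq:source} and insert~\eqref{eq:fail}, \eqref{eq:var} and~\eqref{eq:root}. As $2r^2+kr+r\chi(2)=D_r$, the result is
\[
\widetilde D-D_r\ge\frac2k\sum_{i<j}d_{ij}\,Q(d_{ij}),
\]
where
\[
Q(d)=\Big[2r-5+\frac4{3r}-\frac{3r-2}2d\Big]+\Big[\frac{d^2}6-\frac{d^3}{4(r-2-d)}\Big].
\]
For $r=3$ and $d\le\frac25$, the first bracket is at least $\frac2{45}$ and the second is non-negative. For $r\ge4$, the first bracket is strictly decreasing in $d$ and equals $\frac{(r-4)(3r-1)}{3r}\ge0$ at $d=\frac23$, while the second is at least $d^2/24$. So $Q$ has a positive minimum on $[0,c]$, which proves this case.

\subsection{Distant Branch Nodes}
We need estimates for $H$, which may have bridges. From now on let $\hat d=\min(d,1)$ and $\omega(d)=\hat d-\hat d^2/2$.

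\begin{lemma}\label{lem:cap}
Let $H$ be a connected metric graph of minimum degree at least $2$, rank $s\ge2$ and length $2s$, with branch list $w_1,\dots,w_{2s-2}$.
\begin{itemize}
\item[(a)] Every point $v$ satisfies $\delta(v)\ge s+\sum_j\omega(d(v,w_j))$.
\item[(b)] If $s\ge3$, then $W(H)\ge2s(2s-1)-\frac{2s-2}3+\frac59\sum_{i<j}\big(1-(1-\hat d_{ij})^3\big)$.
\item[(c)] If $s=2$, then $W(H)\ge12-\frac4{27}$, with equality for three parallel threads of equal length.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:chain}(a) gives
\begin{equation}\label{eq:out}
2s-|B(v,t)|\ge2s(1-t)+\sum_j\min(d(v,w_j),t).
\end{equation}
Integrating over $0\le t\le1$ proves (a).

For (b), let $t_j=\hat d(v,w_j)$. The Cauchy--Schwarz inequality over the $2s$ chains from $v$ yields
\[
\delta(v)\ge\frac{(2s+\sum_jt_j)^2}{4s}-\frac12\sum_jt_j^2=s+\sum_j\Big(t_j-\frac{t_j^2}{2s}\Big)-\frac1{4s}\sum_{i<j}(t_i-t_j)^2 .
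\]
Integrating~\eqref{eq:out} with source $w_j$ against $1-t/s$ over $[0,1]$ shows
\[
\int\Big(t_j-\frac{t_j^2}{2s}\Big)dv\ge s-\frac13+\sum_i\Big[\omega(d_{ij})-\frac1s\Big(\frac{\hat d_{ij}}2-\frac{\hat d_{ij}^3}6\Big)\Big].
\]
At distance $t$ from $\{w_i,w_j\}$ we have $|t_i-t_j|\le\min(\hat d_{ij},(1-t)_+)$. So Lemma~\ref{lem:chain}(c) gives $\int(t_i-t_j)^2dv\le(2s+2)(\hat d_{ij}^2-\frac23\hat d_{ij}^3)$. The constant terms add up as claimed, and a pair with $\hat d_{ij}=d$ contributes at least
\[
2d-d^2-\frac1s\Big(d-\frac{d^3}3\Big)-\frac{s+1}{2s}\Big(d^2-\frac23d^3\Big).
\]
This is non-decreasing in $s$ and equals $\frac59(1-(1-d)^3)$ for $s=3$.

For (c), scale to length $1$, so that the claim is $W\ge\frac5{27}$. Suppose first that $H$ has three parallel threads of lengths $p_1\ge p_2\ge z$. The distance integrates to $\frac{p^3}3-\frac{(p-z)^3}{12}$ over the square of a thread of length $p$. Over the product of two threads of lengths $p,p'$ it integrates to $\frac{pp'(p+p'+2z)-z^2(p+p')}4+\frac{z^3}6$. Summing gives
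\[
16W=3+z-7z^2+11z^3+(1+z)(p_1-p_2)^2 .
\]
The cubic has derivative $(1-3z)(1-11z)$, so the minimum $\frac{80}{27}$ is attained at $p_1=p_2=z=\frac13$.

Otherwise $H$ consists of two cycles of lengths $p,p'$ joined by a path, possibly of length zero. Then $W=g(p)+g(p')+\int_p^{1-p'}2t(1-t)\,dt$ with $g(t)=(2-t)t^2/4$. Since $g'(t)\le2t(1-t)$ for $t\le\frac12$, moving length from the path to a cycle shorter than $\frac12$ does not increase $W$. Hence $W\ge\min_t\big(g(t)+g(1-t)\big)=\frac3{16}>\frac5{27}$.
\end{proof}

Let $r\ge3$ and $\Delta\ge c$. We show that~\eqref{eq:cut} exceeds $D_r$ for \emph{every} thread. Scale Lemma~\ref{lem:cap} by $R$ and insert it into~\eqref{eq:cut}. This gives
\begin{equation}\label{eq:far}
\mathbb E_{x\in e}W(G-x)-D_r\ge P(y)-\theta R^3+\Sigma,
\end{equation}
with $\theta=\frac{2s-2}3$ for $s\ge3$ and $\theta=\frac4{27}$ for $s=2$. Here $\Sigma$ has one term for each pair of entries of the branch list of $G$. Each term is a non-negative, non-decreasing, concave function of their distance in $H$. At distance $c$ its value is
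\[
g_1=\tfrac59\big(R^3-(R-c)_+^3\big),\qquad g_2=pR^2\omega(c/R)\qquad\text{or}\qquad g_3=\tfrac13p^2c,
\]
according to whether none, one or both of the entries are the added entries $a,b$. For $s=2$ the term of the first kind is absent.

Two entries are at distance at least $c$. Along any path joining them in the complete graph on the $2s$ entries, the terms sum to at least the smallest $g_i$ on the path, by concavity and the triangle inequality. There are $2s-1$ edge-disjoint such paths, and at most one uses the pair $\{a,b\}$. For $s=2$ we instead use the two paths in the $4$-cycle formed by the pairs of the second kind. Hence
\[
\Sigma\ge(2s-2)\min(g_1,g_2)+\min(g_1,g_2,g_3)\ \text{ for }s\ge3,\qquad\Sigma\ge2g_2\ \text{ for }s=2 .
\]
With these bounds, the right-hand side of~\eqref{eq:far} becomes a continuous function of $y\in[-2s,2]$. We check that it is positive.

\emph{Case $y<0$.} Since $|y|\le2s$, we have $P(y)>0$. Also $R<1$ and $p>2$. For $s\ge3$ this gives $g_1,g_2\ge R^3/2$, and for $s=2$ it gives $2g_2\ge R^3$. So $\Sigma\ge\theta R^3$.

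\emph{Case $y\ge0$ and $s=2$.} Here $R=1+y/4$ and $2g_2=(2-y)(\frac{16}{25}+\frac y5)$. Expanding, the bound is at least $1.13-3.36y+2.52y^2$, which has negative discriminant.

\emph{Case $y\ge0$ and $s\ge3$.} Here $1\le R\le1+y/6$, and the bound is at least $(2s-2)A+A'$ with
\begin{align*}
A&=\min(g_1,g_2)-\tfrac13R^3+\tfrac23(y^2-y),\\
A'&=\min(g_1,g_2,g_3)+\tfrac53(y^2-y)-\tfrac16y^2+\tfrac{11}{36}y^3 .
\end{align*}
The function $g_1-R^3/3$ increases on $[1,\frac43]$ from $\frac{49}{243}>\frac16$, so $A>0$ if the minimum is $g_1$. With $g_2=(2-y)(6R-2)/9$, the expression for $A$ is concave in $R$. At $R=1$ and $R=1+y/6$ it equals
\[
\frac{6y^2-10y+5}9>0\qquad\text{and}\qquad\frac{19(y-1)^2+1}{36}-\frac{y^3}{648}>0 .
\]
In $A'$ the last two terms sum to more than $-\frac1{100}$. Moreover $g_2\ge g_3$, and
\[
g_1+\tfrac53(y^2-y)>\tfrac12-\tfrac5{12},\qquad g_3+\tfrac53(y^2-y)=\frac{17y^2-23y+8}9>\frac1{50}.
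\]
So $A'>0$ as well.

By compactness, \eqref{eq:far} is bounded below by a positive constant that depends only on $r$. Averaging over the threads gives the same bound for $\widetilde D(G)-D_r$. Since $\Delta(G)\le r$, this completes the proof of Theorem~\ref{thm:metric}.\qed

\end{document}
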